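# Non-proportional Costs Give Optimal Logarithmic Regret Without Probing in Distributed Adaptive LQ Control of Almost Every Plant with No More Inputs than States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a connected graph, each regulating its own copy of one unknown continuous-time linear system under its own positive definite quadratic cost. The states are observed and are driven by independent Wiener processes. We show that differences between the costs supply the cooperative excitation needed by distributed least squares (LS). Suppose that there are no more inputs than states. If two of the costs are not proportional, then for almost every plant a certainty equivalence controller based on diffusion LS gives agent $i$ the regret $(c_i+o(1))\log T$ almost surely, with an explicit constant $c_i$. The controller uses no probing signal and no initial stabilizing gain, and it modifies the LS estimates only finitely often. If two costs differ only by a scalar factor $\ne1$ on the control weight, the conclusion holds for every stabilizable plant whose input matrix has full column rank. For almost every plant, no policy with sublinear total regret improves any $c_i$, even with a fusion center. If all costs are proportional, or if an agent works alone, then for almost every plant any given policy has total regret at least $\sqrt T$, up to logarithmic factors.

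## 1. Introduction

A network of sensors can identify a parameter that none of its members can identify separately. For the diffusion LS algorithm, Xie et al. (2021) proved this under a cooperative version of the excitation condition of Lai and Wei (1982). Zhu and Liu (2023) developed the continuous-time theory, in which the agents operate copies of one plant and exchange information at discrete instants. These results allow feedback, but they take cooperative excitation as a hypothesis, and Zhu and Liu leave distributed adaptive control as an open direction. The question is whether the hypothesis holds when each agent chooses its input to minimize its own cost, and how much the agents gain if it does.

For one agent with a linear quadratic (LQ) cost, optimal control gives too little excitation. A fixed feedback reveals only the closed-loop matrix, and this does not determine the optimal gain (cf. Borkar and Varaiya, 1979; Lin et al., 1985; Polderman, 1986). Optimal average cost can be recovered by probing (Duncan et al., 1999) or by biasing the estimate (Campi and Kumar, 1998; Abbasi-Yadkori and Szepesvári, 2011). However, the minimax regret is of order $\sqrt T$ (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). This contrasts with the logarithm law of minimum variance control (Guo, 1995). Logarithmic or polylogarithmic LQ regret is known for partly known, structured or degenerate systems (Cassel et al., 2020; Liu, 2026; Vignola et al., 2026), and for episodic problems with time-varying optimal gains (Basei et al., 2022).

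For several agents with a common cost, Lee et al. (2024) obtain regret $\tilde O(\sqrt{T/N})$ per agent in their favorable case. Sadeghi Hafshejani and Shirani Faradonbeh (2026) treat several continuous-time trajectories by injecting excitation. Two other lines of work are closer to our idea. Söderström et al. (1976) showed that switching among sufficiently different *prescribed* regulators restores closed-loop identifiability. Diversity has also been used in place of exploration for contextual bandits (Bastani et al., 2021) and, in the form of reward diversity, for federated Markov decision processes (Woo et al., 2026). In our problem the diversity of the regulators has to be proved, since they are computed from the estimates. They may also destabilize the plant.

We study the fully unknown system $dx_i=(Ax_i+Bu_i)dt+dw_i$ with $n$ observed states, $m$ inputs and independent standard Wiener noises. The contributions are the following.

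1. We determine when the optimal feedbacks are jointly exciting, which is a rank condition on their gains. For $m\le n$, the condition holds for almost every plant if two costs are not proportional, and for no plant otherwise (Theorem 1).
2. On a connected graph, and for every stabilizable plant satisfying the rank condition, we prove that certainty equivalence based on safeguarded diffusion LS is self-tuning without probing. The regret of agent $i$ divided by $\log T$ converges almost surely to an explicit $c_i$ (Theorem 2).
3. We prove two pathwise lower bounds, valid for almost every plant and for centralized policies. Under the rank condition, each $c_i$ is optimal among policies with sublinear total regret (Theorem 3). When no plant satisfies the condition, the total regret is at least $\sqrt T/(\log T)^{1+\varepsilon}$ (Theorem 4).

Cooperation therefore changes the order of the regret, and for $m\le n$ two agents suffice. All regret statements are asymptotic and almost sure.

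Section 2 gives the preliminaries, the problem and the algorithm. Section 3 analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 works out an example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrix Theory

We write $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$, $\|X\|^2=\langle X,X\rangle$ and $\|v\|_R^2=v^\top Rv$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $d=n+m$. The positive constants $c,C$ may change from line to line. Constants in $O(\cdot)$ may depend on the sample path. For plants and weights, "almost every" refers to Lebesgue measure.

#### 2.1.2 Graph Theory

The $N$ agents communicate over an undirected graph $\mathcal G$. Its weight matrix $\mathcal A=(a_{ij})$ is symmetric and doubly stochastic, and $a_{ij}>0$ exactly when $i$ and $j$ are neighbors. Every agent is its own neighbor. Let $a^{(s)}_{ij}$ be the entries of $\mathcal A^s$. If $\mathcal G$ is connected with diameter $D$, there are $a_*>0$ and $\mu\in(0,1)$ such that

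$$a^{(s)}_{ij}\ge a_*\quad(s\ge D),\qquad |a^{(s)}_{ij}-1/N|\le\mu^s\quad(s\geq 1). \tag{1}$$

#### 2.1.3 Continuous-Time Martingales

**Lemma 1** (cf. Revuz and Yor, 1999, Chapters IV–V). *Let $Y$ be a scalar continuous local martingale with $Y(0)=0$ and quadratic variation $[Y]$. Then*

*(a) $Y(t)^2=O\big(1+[Y](t)\log\log([Y](t)+3)\big)$ a.s.;*

*(b) $P\{\sup_{s\le t}|Y(s)|\ge a,\ [Y](t)\le b\}\le2e^{-a^2/(2b)}$ for all $a,b>0$.*

#### 2.1.4 Riccati Equation

Fix weights $Q_i>0$ and $R_i>0$, $1\le i\le N$. Let $\mathcal S\subset\mathbb R^{n\times d}$ be the set of stabilizable pairs $\vartheta=[A,B]$. It is open and has full measure. It is also connected, because the path $[A-sI,B]$, $s\ge0$, stays in $\mathcal S$ and enters the convex subset $\{A+A^\top<0\}$.

For $\vartheta\in\mathcal S$, let $\Pi_i(\vartheta)>0$ be the stabilizing solution of

$$A^\top\Pi_i+\Pi_iA-\Pi_iBR_i^{-1}B^\top\Pi_i+Q_i=0, \tag{2}$$

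and put

$$K_i=R_i^{-1}B^\top\Pi_i,\quad J_i=\begin{bmatrix}I\\-K_i\end{bmatrix},\quad F_i=\vartheta J_i,\quad\Sigma_i=\int_0^\infty e^{F_it}e^{F_i^\top t}dt .$$

Then $F_i^\top\Pi_i+\Pi_iF_i\le-Q_i$. By the implicit function theorem, these matrices are real analytic in $\vartheta$ and in the weights (cf. Delchamps, 1984). Differentiating (2) in the direction $\Delta=[\Delta_A,\Delta_B]$ gives

$$K_i'[\Delta]=R_i^{-1}(\Delta_B^\top\Pi_i+B^\top\dot\Pi),\qquad F_i^\top\dot\Pi+\dot\Pi F_i+(\Delta J_i)^\top\Pi_i+\Pi_i\Delta J_i=0. \tag{3}$$

In particular, for $\eta\in\mathbb R^m$ and $\zeta=\operatorname{col}(K_i^\top\eta,\eta)$,

$$\zeta^\top J_i=0,\qquad K_i'[e_1\zeta^\top]=R_i^{-1}\eta e_1^\top\Pi_i. \tag{4}$$

### 2.2 Distributed Adaptive Control Algorithm

Agent $i$ observes and controls the system

$$dx_i=(Ax_i+Bu_i)dt+dw_i=\theta\phi_i\,dt+dw_i,\qquad\phi_i=\operatorname{col}(x_i,u_i). \tag{5}$$

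Here $\theta=[A,B]\in\mathcal S$ is unknown, the initial states are deterministic, and the $w_i$ are independent standard Wiener processes with respect to a filtration $\{\mathcal F_t\}$. Each row of (5) is a regression of the kind studied by Zhu and Liu (2023), with white noise. The running cost of agent $i$ is $\|x_i\|_{Q_i}^2+\|u_i\|_{R_i}^2$. When no argument is shown, $K_i,\Pi_i,\dots$ are evaluated at $\theta$.

A *policy* specifies the inputs as progressively measurable functionals of all $N$ state trajectories and an independent random seed. It does not depend on $\theta$. We require that, for every $\theta\in\mathbb R^{n\times d}$, (5) have a weak solution on $[0,\infty)$ with locally square integrable inputs. Its law is denoted by $P_\theta$. The regrets are

$$\operatorname{Reg}_i(T)=\int_0^T\|u_i+K_ix_i\|_{R_i}^2dt,\qquad\operatorname{Reg}(T)=\sum_i\operatorname{Reg}_i(T). \tag{6}$$

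Let $x_i^*$ be the optimally controlled state, defined by $dx_i^*=F_ix_i^*dt+dw_i$ and $x_i^*(0)=x_i(0)$. Then almost surely

$$\|x_i^*(t)\|^2=O(\log t),\quad\frac1T\int_0^Tx_i^*x_i^{*\top}dt\to\Sigma_i,\quad\int_0^T\|x_i-x_i^*\|^2dt\le C\operatorname{Reg}_i(T). \tag{7}$$

The first two statements are standard for stable Ornstein–Uhlenbeck processes. The third holds because $x_i-x_i^*$ is the response of the stable system $(F_i,B)$ to the input $u_i+K_ix_i$.

**Remark 1.** Add the terminal cost $\|x_i(T)\|_{\Pi_i}^2$ to the cost accumulated on $[0,T]$. By Itô's formula, the excess over the cost of $x_i^*$ is $\operatorname{Reg}_i(T)+2\int_0^T(x_i-x_i^*)^\top\Pi_i\,dw_i$. By (7) and Lemma 1(a), this equals $(1+o(1))\operatorname{Reg}_i(T)+O(1)$. Thus (6) measures the excess cost actually paid on the sample path.

Define

$$\mathcal C=\{\vartheta\in\mathcal S:\ \operatorname{rank}[K_2-K_1,\dots,K_N-K_1](\vartheta)=m\}, \tag{8}$$

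with $\mathcal C=\emptyset$ for $N=1$. A vector $\operatorname{col}(\kappa,\eta)$ is orthogonal to the columns of every $J_i$ exactly when $K_i^\top\eta=\kappa$ for all $i$. Hence $\mathcal C$ is the set where the analytic function $\det\sum_iJ_iJ_i^\top$ is nonzero. Since $\mathcal S$ is connected, **$\mathcal C$ is either empty, or open and of full measure.**

For $\theta\in\mathcal C$, put

$$\Gamma=\sum_iJ_i\Sigma_iJ_i^\top>0,\qquad c_i(\theta)=E\operatorname{tr}\big(R_i\,K_i'[\Xi]\,\Sigma_i\,K_i'[\Xi]^\top\big), \tag{9}$$

where $\Xi\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,\Gamma^{-1})$ rows. The constant is computable from (3), and it is positive by (4).

The analysis uses the centralized quantities

$$V(t)=I+\sum_i\int_0^t\phi_i\phi_i^\top ds,\quad H(t)=\sum_i\int_0^tdx_i\,\phi_i^\top,\quad M(t)=\sum_i\int_0^tdw_i\,\phi_i^\top .$$

The centralized LS estimate $\hat\theta=HV^{-1}$ satisfies

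$$\hat\theta(t)-\theta=(M(t)-\theta)V(t)^{-1}. \tag{10}$$

To define the algorithm, suppose $\mathcal C\neq\emptyset$ and set

$$f(\vartheta)=\frac{\min\{1,\lambda_{\min}(\sum_iJ_iJ_i^\top(\vartheta))\}}{1+\|\vartheta\|+\operatorname{tr}\Pi_1(\vartheta)}\ \text{ on }\mathcal S,\qquad f=0\ \text{ elsewhere}. \tag{11}$$

This function is continuous. Indeed, $\operatorname{tr}\Pi_1\to\infty$ at the boundary of $\mathcal S$, since a finite limit point would be a nonnegative solution of (2) and would provide a stabilizing gain. Moreover $f$ vanishes at infinity and $\{f>0\}=\mathcal C$.

Diffusion takes place at integer times. The gains are constant on the epochs $I_r=[r^2,(r+1)^2)$, $r\ge0$.

> **Algorithm 1.** Each agent starts with $V_i(0)=I$ and $H_i(0)=0$. On $I_0$ it uses an arbitrary model in $\mathcal C$.
>
> **Step 1: Adaptation and diffusion.** Between integer times, $dV_i=\phi_i\phi_i^\top dt$ and $dH_i=dx_i\,\phi_i^\top$. At each positive integer time, $(V_i,H_i)$ is replaced by $\sum_ja_{ij}(V_j,H_j)$. The estimate is $\theta_i=H_iV_i^{-1}$.
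>
> **Step 2: Proposal.** At time $r^2$, after diffusion, form the ellipsoid
> $$\mathcal E_i(r)=\{\vartheta:\|(\vartheta-\theta_i)V_i^{1/2}\|^2\le2n\log\det V_i+9\log(r+2)\}.$$
> Propose $\theta_i$ if $f(\theta_i)\ge\frac12\max_{\mathcal E_i(r)}f$. Otherwise propose any measurably chosen point of $\mathcal E_i(r)$ that satisfies this inequality.
>
> **Step 3: Agreement.** At each of the times $r^2+1,\dots,(r+1)^2$, replace this proposal by the lexicographically smallest one held by a neighbor. The result is the agent's model on $I_{r+1}$.
>
> **Step 4: Control.** With the current model $\bar\theta$, apply $u_i=-K_i(\bar\theta)x_i$.

Step 1 is the algorithm of Zhu and Liu (2023) in information form. The device of moving an estimate within its uncertainty ellipsoid to avoid singular models comes from Lozano and Zhao (1994) and Guo (1996).

Since $\mathcal C$ is dense, every proposal lies in $\mathcal C$. On each epoch the closed loop is linear, so it has a unique global strong solution whatever $\theta$ is. If $\mathcal G$ is connected and $r\ge D$, all agents use the same model $\bar\theta_r$ on $I_r$. This model was proposed by one of them at time $(r-1)^2$. We write $\Delta_r=\bar\theta_r-\theta$.

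## 3. Performance Analysis of Algorithm 1

We use two assumptions. Neither concerns the closed-loop signals.

**Assumption 1.** The graph $\mathcal G$ is connected.

**Assumption 2** (Cooperative Rank Condition). $\theta\in\mathcal C$.

Call the costs of agents $i$ and $j$ *proportional* if $(Q_j,R_j)=\kappa(Q_i,R_i)$ for some $\kappa>0$. The first theorem shows how little Assumption 2 asks.

**Theorem 1.**

*1) Suppose that $R_j=\kappa R_i$ and that $Q_j-\kappa Q_i$ is positive or negative definite, for some $i,j$ and $\kappa>0$. Then $\mathcal C$ contains every stabilizable plant with $\operatorname{rank}B=m$.*

*2) Let $m\le n$. If two of the costs are not proportional, then $\mathcal C$ has full measure. Otherwise $\mathcal C=\emptyset$.*

*3) For arbitrary $m,n$, the set $\mathcal C$ is empty if $(N-1)n<m$. If $(N-1)n\ge m$, it has full measure for almost every choice of weights.*

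The hypothesis of 1) includes the case $Q_j=Q_i$, $R_j=\kappa R_i$, $\kappa\ne1$.

**Proof.** Multiplying a cost by a positive number does not change its optimal gain.

1) After rescaling and relabeling, $R_1=R_2$ and $Q_1>Q_2$. In the noise-free problem started at $x\neq0$, the gain $K_1$ costs $x^\top\Pi_1x$ under the first weights, and strictly less under the second. Hence $\Pi_1>\Pi_2$. Therefore $K_1-K_2=R_1^{-1}B^\top(\Pi_1-\Pi_2)$ has the same rank as $B$.

2) Proportional costs have equal gains. So suppose that costs 1 and 2 are not proportional. It suffices to find one plant with $\operatorname{rank}(K_1-K_2)=m$. For Hurwitz $A$, let $L_A(S)=\int_0^\infty e^{A^\top t}Se^{At}dt$.

We first claim that, given finitely many nonzero symmetric matrices $S$, some Hurwitz $A$ makes every $L_A(S)$ nonsingular. Choose a basis $v_1,\dots,v_n$ such that $v_k^\top Sv_k\ne0$ for every $k$ and every given $S$. This is possible because such vectors form an open dense set. For $\tau>0$ define $A$ by $Av_k=-\tau^kv_k$. Then

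$$\tau^{(k+l)/2}\,v_k^\top L_A(S)v_l=\frac{\tau^{(k+l)/2}}{\tau^k+\tau^l}\,v_k^\top Sv_l .$$

As $\tau\to\infty$, this matrix tends to a nonsingular diagonal matrix, which proves the claim.

Change input coordinates so that $R_1=I$ and $R_2=\operatorname{diag}(\rho_1,\dots,\rho_m)$. Consider the plant $[A,\varepsilon B]$, where $A$ is Hurwitz and $B=[b_1,\dots,b_m]$. With $X_i=L_A(Q_i)$, equation (2) gives

$$\Pi_i=X_i-\varepsilon^2L_A(X_iBR_i^{-1}B^\top X_i)+O(\varepsilon^4).$$

Row $a$ of $K_1-K_2$ is $\varepsilon b_a^\top(\Pi_1-\Pi_2/\rho_a)$.

Suppose first that $S_a=Q_1-Q_2/\rho_a\ne0$ for all $a$. Choose $A$ by the claim and set $b_a=L_A(S_a)^{-1}e_a$. Row $a$ is then $\varepsilon e_a^\top+O(\varepsilon^3)$, so the rank is $m$ for small $\varepsilon>0$.

Otherwise, rescale the second cost so that $Q_1=Q_2$. The set $\mathcal I=\{a:\rho_a\ne1\}$ is nonempty, so $S=\sum_{a\in\mathcal I}(\rho_a^{-1}-1)e_ae_a^\top\ne0$. Choose $A$ with $L_A(S)$ nonsingular. Set $b_a=X_1^{-1}e_a$ for $a\in\mathcal I$, and $b_a=L_A(S)^{-1}e_a$ for $a\notin\mathcal I$. Then $\Pi_1-\Pi_2=\varepsilon^2L_A(S)+O(\varepsilon^4)$, and row $a$ equals

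$$\varepsilon(1-\rho_a^{-1})e_a^\top+O(\varepsilon^3)\quad(a\in\mathcal I),\qquad\varepsilon^3e_a^\top+O(\varepsilon^5)\quad(a\notin\mathcal I).$$

Again the rank is $m$ for small $\varepsilon>0$.

3) The matrix in (8) has $(N-1)n$ columns, which gives the first assertion. For the second, by 2) we may assume $m>n$. Choose involutions $\pi_2,\dots,\pi_N$ of $\{1,\dots,m\}$ whose images of $\{1,\dots,n\}$ cover $\{1,\dots,m\}$. Let $E_i$ be their symmetric permutation matrices. Take the plant $A=-I/2$, $B=\varepsilon[I_n,0]$ and the weights $Q_i=I$, $R_1=I$, $R_i^{-1}=I+E_i/2$ for $i\ge2$. Then

$$K_i-K_1=\tfrac\varepsilon2E_i[I_n,0]^\top+O(\varepsilon^3),$$

so the rank condition holds for small $\varepsilon>0$. For this fixed plant, $\det\sum_iJ_iJ_i^\top$ is thus a nonzero analytic function on the convex set of weights. It is nonzero for almost all weights, and for these $\mathcal C\ne\emptyset$. ∎

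The next two lemmas hold for any policy and will also be used in Section 4. The first is a weighted form of the quadratic strong law for martingales (cf. Bercu, 2004).

**Lemma 2.** *Let $Y$ be a continuous vector local martingale with $Y(0)=0$, and let $X$ be a continuous adapted scalar process of finite variation. Almost surely on the event $\{[Y](t)/t\to\Lambda,\ X(t)/t\to\kappa\}$,*

$$\frac1{\log T}\int_1^T\frac{YY^\top}{t^2}\,dX\to\kappa\Lambda .$$

**Proof.** Put $\xi=Y/t$. By Lemma 1(a), $\|\xi\|^2=O(t^{-1}\log\log t)$. Itô's formula gives

$$\int_1^T\xi\xi^\top dX=X\xi\xi^\top\Big|_1^T+2\int_1^T\frac Xt\,\xi\xi^\top dt-\int_1^T\frac Xt\,\frac{d[Y]}t-\int_1^T\frac Xt(\xi\,dY^\top+dY\xi^\top).$$

The boundary term is $O(\log\log T)$. Integration by parts shows that $\int_1^Td[Y]/t=(\Lambda+o(1))\log T$. Since $d[Y]$ is positive semidefinite, the integral containing it equals $(\kappa\Lambda+o(1))\log T$. The entries of the last integral have quadratic variation $O(\log T\log\log T)$, so they are $o(\log T)$.

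The choice $X(t)=t$ now yields $\int_1^T\xi\xi^\top dt=(\Lambda+o(1))\log T$. For general $X$, the limit is therefore $2\kappa\Lambda-\kappa\Lambda$. ∎

**Lemma 3.** *Let $\theta\in\mathcal C$, and let $\tilde K$ be a bounded measurable function that equals $K_i(\cdot)$ near $\theta$. For any policy, almost surely on $\{\operatorname{Reg}(T)=o(T)\}$,*

$$\frac1T\int_0^T\phi_i\phi_i^\top dt\to J_i\Sigma_iJ_i^\top,\qquad\frac{V(T)}T\to\Gamma,\qquad\|\hat\theta(T)-\theta\|^2=O\Big(\frac{\log\log T}T\Big),$$

$$\int_0^T\|(\tilde K(\hat\theta(t))-K_i)x_i\|_{R_i}^2dt=(c_i(\theta)+o(1))\log T. \tag{12}$$

**Proof.** By (6) and (7), $\int_0^T\|\phi_i-J_ix_i^*\|^2dt=o(T)$, which gives the first two limits. The rows of $M$ are mutually orthogonal local martingales, each with quadratic variation $V-I$. The rate follows from (10) and Lemma 1(a). Moreover,

$$\tilde K(\hat\theta(t))-K_i=K_i'[M(t)\Gamma^{-1}/t]+o(\|M(t)\|/t)+O(1/t).$$

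Apply Lemma 2 with $Y=\operatorname{vec}M$ and with $X$ running over the entries of $\int_0^tx_ix_i^\top ds$. Here $\Lambda$ is the covariance of a matrix with independent $\mathcal N(0,\Gamma)$ rows. Multiplying that matrix by $\Gamma^{-1}$ gives the matrix $\Xi$ of (9), so the first term contributes $(c_i+o(1))\log T$ to (12).

Lemma 2 also gives $\int_1^T\|M\|^2\|x_i\|^2t^{-2}dt=O(\log T)$, and we have $\int_1^\infty\|x_i\|^2t^{-2}dt<\infty$. The remaining terms are thus negligible by the triangle inequality in $L^2$. ∎

In Lemmas 4–6 we run Algorithm 1 under Assumptions 1 and 2. At integer times,

$$V_i(k)=I+\sum_{l<k}\sum_ja_{ij}^{(k-l)}\int_l^{l+1}\phi_j\phi_j^\top dt,\qquad M_i(k):=\sum_{l<k}\sum_ja_{ij}^{(k-l)}\int_l^{l+1}dw_j\,\phi_j^\top, \tag{13}$$

and $\theta_i(k)-\theta=(M_i(k)-\theta)V_i(k)^{-1}$. By (1), for $k\ge D$,

$$a_*V(k-D)\le V_i(k)\le V(k). \tag{14}$$

Let $\mathcal K=\{f\ge f(\theta)/2\}$, a deterministic compact subset of $\mathcal C$. Put

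$$S_r=r^6+\sum_i\|x_i(r^2)\|^2+\operatorname{tr}V(r^2).$$

**Lemma 4.** *Almost surely, for all large $r$, we have $\theta\in\mathcal E_i(r)$ for every $i$, $\bar\theta_r\in\mathcal K$, and*

$$\|\Delta_rV((r-2)^2)^{1/2}\|^2\le C\log S_r. \tag{15}$$

**Proof.** We use the method of mixtures (cf. Abbasi-Yadkori et al., 2011). Fix $i$ and $k=r^2$. The weights in (13) are deterministic and lie in $[0,1]$. So for fixed $\Lambda\in\mathbb R^{n\times d}$, the variable $\langle\Lambda,M_i\rangle$ is a stochastic integral with quadratic variation at most $\langle\Lambda(V_i-I),\Lambda\rangle$. Hence

$$E\exp\{\langle\Lambda,M_i\rangle-\tfrac12\langle\Lambda(V_i-I),\Lambda\rangle\}\le1 .$$

Integrating over a standard Gaussian $\Lambda$ gives

$$E\big[(\det V_i)^{-n/2}\exp\{\tfrac12\|M_iV_i^{-1/2}\|^2\}\big]\le1 .$$

By Markov's inequality and the Borel–Cantelli lemma, eventually $\|M_iV_i^{-1/2}\|^2\le n\log\det V_i+4\log(r+2)$. Since

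$$\|(\theta_i-\theta)V_i^{1/2}\|^2\le2\|M_iV_i^{-1/2}\|^2+2\|\theta\|^2,$$

we get $\theta\in\mathcal E_i(r)$ for large $r$. Every proposal then lies in $\mathcal K$.

Finally, $\bar\theta_r$ and $\theta$ lie in one ellipsoid $\mathcal E_j(r-1)$, and $(r-1)^2-D\ge(r-2)^2$ for large $r$. So (14) gives (15). ∎

The next lemma shows that the network is excited whether or not the feedback is stabilizing.

**Lemma 5.** *Almost surely, $\liminf_{t\to\infty}\lambda_{\min}(V(t))/t>0$.*

**Proof.** Let $\chi_k$ be the indicator of the event that all agents use one model $\bar\theta\in\mathcal K$ on $[k,k+1)$. It is $\mathcal F_k$-measurable, and it equals 1 for all large $k$. On this event, $dx_i=Fx_i\,dt+dw_i$, where $F=\theta J_i(\bar\theta)$ is $\mathcal F_k$-measurable and bounded by a deterministic constant.

Let $\delta=1/(n+1)$, and let $\sum_{l=0}^n\alpha_lz^l$, with $\alpha_n=1$, be the characteristic polynomial of $e^{F\delta}$. For $s\in[k,k+\delta]$, the Cayley–Hamilton theorem gives

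$$\xi_i(s):=\sum_{l=0}^n\alpha_lx_i(s+l\delta)=\sum_{l=1}^n\alpha_l\int_s^{s+l\delta}e^{F(s+l\delta-\tau)}dw_i(\tau).$$

Given $\mathcal F_k$, this vector is centered Gaussian with covariance between $cI$ and $CI$, for deterministic $c$ and $C$. The lower bound comes from the interval $(s+(n-1)\delta,s+n\delta)$, on which only the term $l=n$ contributes. By the Cauchy–Schwarz inequality,

$$\int_k^{k+\delta}\xi_i\xi_i^\top ds\le C\int_k^{k+1}x_ix_i^\top dt .$$

Define the $\mathcal F_{k+1}$-measurable matrices

$$Z_k=\chi_k\sum_iJ_i(\bar\theta)\Big(\int_k^{k+\delta}\xi_i\xi_i^\top ds\Big)J_i(\bar\theta)^\top .$$

Then $Z_k\le C(V(k+1)-V(k))$ and $E\|Z_k\|^2\le C$. Since $\sum_iJ_iJ_i^\top$ is uniformly positive definite on $\mathcal K$, also $E[Z_k\mid\mathcal F_k]\ge c\chi_kI$. The strong law for martingale differences gives $\sum_{l<k}(Z_l-E[Z_l\mid\mathcal F_l])=o(k)$, and the lemma follows. ∎

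Lemmas 4 and 5 do not yet give consistency. Under destabilizing gains, $\log\operatorname{tr}V(t)$ could grow as fast as $\lambda_{\min}(V(t))$. We exclude this by showing that rapid growth in one epoch rules out all nearby models for a long time. A related count of exceptional times appears in Abbasi-Yadkori and Szepesvári (2011).

**Lemma 6.** *Almost surely, $\log S_r=O(r)$. In particular, $\log\operatorname{tr}V(t)=O(\sqrt t)$.*

**Proof.** On $I_r$ put $\tilde w_i=w_i-w_i(r^2)$ and $z_i=x_i-\tilde w_i$. By Lemma 1(b) and the Borel–Cantelli lemma, $\sup_{I_r}\|\tilde w_i\|\le r$ for large $r$. We consider only $r$ so large that this bound and the conclusions of Lemma 4 hold. On $I_r$,

$$\dot z_i=F_i(\bar\theta_r)(z_i+\tilde w_i)-\Delta_r\phi_i,\qquad\|\phi_i\|\le C\|x_i\| .$$

By compactness of $\mathcal K$,

$$\frac d{dt}\,z_i^\top\Pi_i(\bar\theta_r)z_i\le-c\|z_i\|^2+C(r^2+\|\Delta_r\phi_i\|^2).$$

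Let $G_r=V((r+1)^2)-V(r^2)$. Integrating over $I_r$ and summing over $i$ gives the first inequality below. Gronwall's inequality and the boundedness of the gains give the second. For some $C_0\ge1$,

$$S_{r+1}\le C_0\big(S_r+\|\Delta_rG_r^{1/2}\|^2\big),\qquad S_{r+1}\le e^{C_0r}S_r. \tag{16}$$

The second inequality yields the preliminary bound $\log S_r=O(r^2)$.

Call $r$ *bad* if $S_{r+1}>2C_0S_r$. Put $\bar G_r=G_r/S_{r+1}$, so that $0\le\bar G_r\le I$. For bad $r$, (16) gives

$$\|\Delta_r\bar G_r^{1/2}\|^2\ge1/(2C_0).$$

If $r+3\le s\le r^2$, then $G_r\le V((s-2)^2)$. By (15) and the preliminary bound,

$$\|\Delta_s\bar G_r^{1/2}\|^2\le C\,\frac{\log S_s}{S_{r+1}}=O(r^4/r^6).$$

Consequently, for every large bad $r$ and all such $s$,

$$\|\bar\theta_r-\bar\theta_s\|\ge\|(\Delta_r-\Delta_s)\bar G_r^{1/2}\|\ge\varepsilon_0:=(8C_0)^{-1/2}.$$

Now let $q$ be a large integer. The bad epochs in $[\sqrt q,q]$ that lie in one residue class modulo 3 have $\varepsilon_0$-separated models in the compact set $\mathcal K$. So the number of bad epochs in $[\sqrt q,q]$ is at most a constant $L$ independent of $q$. Therefore

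$$\log S_q\le\log S_{\lceil\sqrt q\rceil}+q\log(2C_0)+LC_0q=O(q).\qquad∎$$

Lemmas 5 and 6 establish, in closed loop, the cooperative excitation condition of Zhu and Liu (2023). We now prove the main theorem.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties almost surely.*

*1) After finitely many epochs, every proposal is the unmodified LS estimate. Moreover $\|\bar\theta_r-\theta\|^2=O(t^{-1}\log\log t)$ for $t\in I_r$.*

*2) For every $i$, $\|x_i(t)\|^2=O(\log t)$, and the average cost converges to its optimal value $\operatorname{tr}\Pi_i$.*

*3) For every $i$,*

$$\lim_{T\to\infty}\frac{\operatorname{Reg}_i(T)}{\log T}=c_i(\theta).$$

**Proof.** By (14) and Lemmas 5 and 6, each $\mathcal E_i(r)$ has squared diameter $O(1/r)$. For large $r$ it contains $\theta$. Hence $\|\Delta_r\|^2=O(1/r)$. Since $f$ is continuous and $f(\theta)>0$, the test in Step 2 is eventually always passed.

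Put $v_i=u_i+K_ix_i$ and $y_i=x_i-x_i^*$. Then $\|v_i\|^2=O(t^{-1/2})\|x_i\|^2$ and $\dot y_i=F_iy_i+Bv_i$. For large $t$ it follows that

$$\frac d{dt}\,y_i^\top\Pi_iy_i\le-c\,y_i^\top\Pi_iy_i+\|x_i^*\|^2 .$$

By (7), $\|\phi_i(t)\|^2=O(\log t)$. Hence $\operatorname{Reg}(T)=O(\sqrt T\log T)=o(T)$, and Lemma 3 applies. It gives the average cost $\operatorname{tr}((Q_i+K_i^\top R_iK_i)\Sigma_i)=\operatorname{tr}\Pi_i$. This proves 2).

Next we compare $\bar\theta_r$ with the centralized estimate. We apply Lemma 1(b) entrywise, with $a=b=l^{0.1}$ on $[l,l+1]$ and with $a=r^{0.6}$, $b=r^{1.1}$ on $I_{r-1}\cup I_r$. The bounds on the quadratic variations hold eventually because $\|\phi_j\|^2=O(\log t)$. The Borel–Cantelli lemma gives

$$\int_l^{l+1}dw_j\,\phi_j^\top=O(l^{0.1}),\qquad\sup_{t\in I_r}\|M(t)-M((r-1)^2)\|=O(r^{0.6}).$$

Let $j$ be the agent that proposed $\bar\theta_r$, and let $k=(r-1)^2$. Put $\tilde V=NV_j(k)$ and $\tilde M=N(M_j(k)-\theta)$, so that $\Delta_r=\tilde M\tilde V^{-1}$ for large $r$. By (1) and (13), uniformly for $t\in I_r$,

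$$\tilde M-(M(t)-\theta)=O(r^{0.6}),\qquad\tilde V-V(t)=O(r\log r).$$

Using (10), Lemma 3 and $\tilde V^{-1}=O(r^{-2})$, we obtain

$$\bar\theta_r-\hat\theta(t)=\big[\tilde M-(M(t)-\theta)-(\hat\theta(t)-\theta)(\tilde V-V(t))\big]\tilde V^{-1}=O(t^{-0.7}).$$

With Lemma 3, this completes the proof of 1). It also gives

$$v_i=(K_i-\tilde K(\hat\theta(t)))x_i+O(t^{-0.7}\sqrt{\log t}),$$

with $\tilde K$ as in Lemma 3. The remainder is square integrable, so 3) follows from (12). ∎

**Remark 2.** The constants $c_i$ do not depend on the graph. The proof uses only the following properties of $f$: it is continuous and nonnegative, it vanishes at infinity, and $\{f>0\}$ is a dense subset of $\mathcal C$ containing $\theta$. In the setting of Theorem 1(1), one may therefore replace $\sum_iJ_iJ_i^\top$ in (11) by $B^\top B$, and $\Pi_1$ by the Riccati solution for identity weights. No agent then needs to know another agent's cost.

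## 4. Lower Bounds for Arbitrary Policies

The policy $u_i=-K_i(\theta_0)x_i$ has zero regret at $\theta_0$, so any lower bound must allow exceptional plants. We allow a null set, which may depend on the policy. Bounds of this type are known in prediction (cf. Ploberger and Phillips, 2003). Our proofs use the Bayesian embedding of Sternby (1977) and Kumar (1990).

Fix a policy, and let $\mathcal Y_t$ be generated by the seed and the states up to time $t$. The inputs are locally square integrable under both $P_\theta$ and $P_0$. These measures are therefore equivalent on $\mathcal Y_t$, with density

$$\exp\{\langle\theta,H(t)\rangle-\tfrac12\langle\theta(V(t)-I),\theta\rangle\}$$

(Liptser and Shiryaev, 2001, Chapter 7). Give $\theta$ independent standard Gaussian entries, and let $\mathbb P$ be the joint law. A $\mathbb P$-almost sure statement holds $P_\theta$-almost surely for almost every $\theta$.

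By Bayes' formula, given $\mathcal Y_t$, the matrix $\theta-\hat\theta(t)$ has independent $\mathcal N(0,V(t)^{-1})$ rows. The marginal density of the observations is $\ell=(\det V)^{-n/2}\exp\{\frac12\|HV^{-1/2}\|^2\}$. Itô's formula gives $d\ell=\ell\sum_j(\hat\theta\phi_j)^\top dx_j$. By Girsanov's theorem, the innovations $d\nu_j=dx_j-\hat\theta\phi_j\,dt$ are independent standard $\mathcal Y_t$-Wiener processes under $\mathbb P$, and

$$d\hat\theta=\sum_jd\nu_j\,\phi_j^\top V^{-1}. \tag{17}$$

**Theorem 3.** *Fix any policy. For almost every $\theta\in\mathcal C$, $P_\theta$-almost surely on $\{\operatorname{Reg}(T)=o(T)\}$, every agent $i$ satisfies*

$$\operatorname{Reg}_i(T)=(1+o(1))\Big(c_i(\theta)\log T+\int_{T_0}^T\|u_i+K_i(\hat\theta(t))x_i\|_{R_i}^2dt\Big), \tag{18}$$

*where $T_0$ is any time such that $\hat\theta(t)\in\mathcal S$ for all $t\ge T_0$. In particular, $\liminf\operatorname{Reg}_i(T)/\log T\ge c_i(\theta)$ on this event. Without restriction to the event, $\limsup\operatorname{Reg}(T)/\log T\ge\sum_ic_i(\theta)$ almost surely.*

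**Proof.** Countably many closed balls $\mathcal B\subset\mathcal C$ cover $\mathcal C$. It is therefore enough to work under $\mathbb P$ on the event $\{\theta\in\mathcal B,\ \operatorname{Reg}(T)=o(T)\}$, where Lemma 3 applies. Let $\tilde K$ be smooth, compactly supported and equal to $K_i(\cdot)$ near $\mathcal B$. Write

$$u_i+K_ix_i=v+b,\qquad v=u_i+\tilde K(\hat\theta)x_i,\qquad b=(K_i-\tilde K(\hat\theta))x_i,$$

and put $U(T)=\int_0^T\|v\|_{R_i}^2dt$. This differs from the integral in (18) by $O(1)$. In view of (12), it suffices to prove

$$\int_0^Tv^\top R_ib\,dt=o(U(T)+\log T). \tag{19}$$

Taylor expansion at $\hat\theta$ gives

$$b=\tilde K'(\hat\theta)[\theta-\hat\theta]\,x_i+O(\|\theta-\hat\theta\|^2\|x_i\|).$$

By Lemma 3, the remainder is square integrable on $[0,\infty)$. It thus contributes $O(\sqrt{U(T)})$ to (19).

Define the $\mathcal Y_t$-adapted matrix $g$ by $\langle g,\Delta\rangle=v^\top R_i\tilde K'(\hat\theta)[\Delta]x_i$ for all $\Delta$, and let $G(t)=\int_0^tg\,ds$. Then $\|g\|\le C\|v\|\|x_i\|$. Integration by parts gives

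$$\int_0^T\langle g,\theta-\hat\theta\rangle dt=\langle G(T),\theta-\hat\theta(T)\rangle+\int_0^T\langle G,d\hat\theta\rangle. \tag{20}$$

Since $\|G(T)\|^2=O(TU(T))$, the first term on the right is $O(\sqrt{U(T)\log\log T})=o(U(T)+\log T)$.

By (17), the second term is a local martingale under $\mathbb P$, with quadratic variation $\int_0^T\sum_j\|GV^{-1}\phi_j\|^2dt$. Let $\sigma=\operatorname{tr}V$, so that $\dot\sigma=\sum_j\|\phi_j\|^2$. Put $\Psi(t)=\int_0^t\|v\|\sqrt{\dot\sigma}\,ds$. Then $\|G\|\le C\Psi$, and $V^{-1}=O(1/\sigma)$ by Lemma 3. The quadratic variation is therefore $O(W_T)$, where

$$W_T=\int_0^T\frac{\Psi^2}{\sigma^2}\dot\sigma\,dt=-\frac{\Psi(T)^2}{\sigma(T)}+2\int_0^T\frac\Psi\sigma\sqrt{\dot\sigma}\,\|v\|\,dt\le2\Big(W_T\int_0^T\|v\|^2dt\Big)^{1/2}.$$

This is the argument for Hardy's inequality, and it gives $W_T\le CU(T)$. By Lemma 1(a), the second term in (20) is $o(U(T))+O(1)$. This proves (19), and hence (18).

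Outside $\{\operatorname{Reg}(T)=o(T)\}$, we have $\limsup\operatorname{Reg}(T)/\log T=\infty$, which gives the last assertion. ∎

**Remark 3.** By (18), any departure from certainty equivalence adds its full energy to the regret, to leading order. Algorithm 1 attains all $N$ lower bounds at once, so no agent has to give up performance for the others.

The order $\sqrt T$ in the next theorem is known for one agent in the minimax sense (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). As in those works, the reason is that regret bounds the information in one direction. We prove a pathwise version, which can be compared directly with Theorem 2.

**Theorem 4.** *Suppose $\mathcal C=\emptyset$, as is the case when $N=1$ or when all costs are proportional. Fix any policy. For almost every $\theta$, $P_\theta$-almost surely,*

$$\limsup_{T\to\infty}\frac{\operatorname{Reg}(T)}{\sqrt T}>0,\qquad\lim_{T\to\infty}\frac{(\log T)^{1+\varepsilon}\operatorname{Reg}(T)}{\sqrt T}=\infty\quad\text{for every }\varepsilon>0 .$$

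**Proof.** Since $\mathcal C=\emptyset$, each $\vartheta_0\in\mathcal S$ has a unit vector $\zeta=\operatorname{col}(\kappa,\eta)$ with $K_i(\vartheta_0)^\top\eta=\kappa$ for all $i$. Put $\Delta=e_1\zeta^\top$. We have $\|\eta\|^2\ge(1+\|K_1(\vartheta_0)\|^2)^{-1}$. So by (4), $\|K_1'(\vartheta_0)[\Delta]\|$ is bounded away from zero, locally uniformly in $\vartheta_0$.

As $K_1'$ is continuous, we can cover $\mathcal S$ by countably many closed balls $\mathcal B\subset\mathcal S$, each with a constant $c>0$ such that $\Sigma_1\ge2cI$ on $\mathcal B$ and

$$\|K_1(\vartheta+s\Delta)-K_1(\vartheta)\|\ge c|s|. \tag{21}$$

Here (21) holds whenever $\vartheta,\vartheta+s\Delta\in\mathcal B$ and $\Delta$ is associated with some $\vartheta_0\in\mathcal B$. Fix one such ball.

For $\vartheta\in\mathcal B$, let $\operatorname{Reg}^\vartheta(T)$ be the total regret (6) computed with $K_i(\vartheta)$ in place of $K_i$. For $y\ge1$, define

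$$\mathcal D=\{\vartheta\in\mathcal B:\operatorname{Reg}^\vartheta(T)\le y\},\qquad\Omega_T=\Big\{\int_0^Tx_1x_1^\top dt\ge cTI\Big\}.$$

Both are determined by the observations. Fix an observation in $\Omega_T$ with $\mathcal D\ne\emptyset$, and choose $\vartheta_0\in\mathcal D$ with its $\zeta$ and $\Delta$. Since $\zeta^\top\phi_i=\eta^\top(u_i+K_i(\vartheta_0)x_i)$, we have $\zeta^\top V(T)\zeta\le Cy$.

Conditioned on any line parallel to $\Delta$, the posterior is Gaussian with variance $1/(\zeta^\top V(T)\zeta)$. Its density on the line is thus at most $C\sqrt y$. On the other hand, if $\vartheta$ and $\vartheta+s\Delta$ both lie in $\mathcal D$, then (21) gives

$$c^3Ts^2\le\int_0^T\|(K_1(\vartheta+s\Delta)-K_1(\vartheta))x_1\|^2dt\le Cy .$$

So $\mathcal D$ meets each such line in a set of diameter at most $C\sqrt{y/T}$. Its posterior probability is at most $Cy/\sqrt T$. Taking expectations,

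$$\mathbb P\{\theta\in\mathcal B,\ \Omega_T,\ \operatorname{Reg}(T)\le y\}\le Cy/\sqrt T. \tag{22}$$

By (7), almost surely on $\{\theta\in\mathcal B\}$ and for all large $T$, the inequality $\operatorname{Reg}(T)\le\sqrt T$ implies $\Omega_T$. Take $y=\delta\sqrt T$ in (22), with $0<\delta<1$. Fatou's lemma gives

$$\mathbb P\{\theta\in\mathcal B,\ \limsup\operatorname{Reg}(T)/\sqrt T<\delta\}\le C\delta .$$

Letting $\delta\to0$ proves the first assertion. For the second, take $T=2^k$ and $y=2^{k/2}k^{-1-\varepsilon/2}$ in (22). The Borel–Cantelli lemma and the monotonicity of $\operatorname{Reg}$ complete the proof. ∎

Theorems 1–4 give the following dichotomy.

**Corollary 1.** *Let $m\le n$ and let $\mathcal G$ be connected. A policy with $\operatorname{Reg}(T)=O(\log T)$ almost surely on a set of plants of positive measure exists if and only if the costs are not all proportional. In that case Algorithm 1 achieves this for almost every plant, with constants that are optimal in the sense of Theorem 3.*

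## 5. An Example

Let $n=m=1$ and $N=2$, and let the unknown plant be $A=0$, $B=1$. Take $R_i=1$ and $Q_i=\gamma_i^2$, with $\gamma_1\ne\gamma_2$ positive. The optimal gains are $K_i=\gamma_i$.

An isolated agent can find any stabilizing gain $k>0$ confirmed by its own data. Indeed, the model

$$B'=\frac{2k^2}{\gamma_i^2+k^2},\qquad A'=(B'-1)k$$

has optimal gain $k$ and reproduces the true closed-loop pole $-k$. Two agents holding different models of this form could confirm the same gain, which is why Algorithm 1 includes Step 3. By Theorem 4, whatever policy an isolated agent adopts, for almost every scalar plant its regret eventually exceeds $\sqrt T/(\log T)^2$.

For the cooperating pair, (3) gives $K_i'[\Delta]=\Delta_A$, and

$$\Sigma_i=\frac1{2\gamma_i},\qquad\Gamma=\frac12\begin{bmatrix}\gamma_1^{-1}+\gamma_2^{-1}&-2\\-2&\gamma_1+\gamma_2\end{bmatrix}.$$

Hence $c_i=(\Gamma^{-1})_{11}/(2\gamma_i)$, that is,

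$$c_1=\frac{\gamma_2(\gamma_1+\gamma_2)}{(\gamma_1-\gamma_2)^2},\qquad c_2=\frac{\gamma_1(\gamma_1+\gamma_2)}{(\gamma_1-\gamma_2)^2}.$$

For $Q_1=1$ and $Q_2=4$, the two regrets are asymptotic to $6\log T$ and $3\log T$. The constants diverge as the costs approach each other, in agreement with Corollary 1.

## 6. Concluding Remarks

We have shown that agents who share a linear plant but have different quadratic costs generate cooperative excitation through their own optimal feedbacks. With observed states, independent Wiener noises, a connected graph and $m\le n$, any two non-proportional costs reduce the regret from about $\sqrt T$ or more to $c_i\log T$ for almost every plant. Diffusion LS attains the best constants available to a fusion center.

The results are asymptotic. They do not bound the transient or the expected regret, and Step 2 involves an approximate nonconvex maximization whose complexity we have not studied. Output feedback with the correlated noise of Zhu and Liu (2023), and networks of plants that are only approximately equal, are not covered here.
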